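# A COUNTING PROOF OF THE UNIFORM RATE FOR NEAREST NEIGHBOR MEDIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i=g(x_i)+e_i$, where $g$ is Lipschitz, the fixed design points are well spread over $[0,1]$, and the iid errors have median $0$ and a density bounded away from zero near $0$. By one union bound over sign patterns, we show that the median of the $h\asymp n^{2/3}$ nearest observations has uniform error $O(n^{-1/3}\sqrt{\log n})$ almost surely. This contains the main theorem of Yang (1998), and the proof quotes only the Borel–Cantelli lemma. The same count gives Yang's rate for the derivative when $g''$ is bounded, and Yang's mean square rate when the errors have a finite absolute moment of some positive order. That moment condition is shown to be necessary.

*Mathematics Subject Classification*: Primary 62G05.

*Key words and phrases*: Median regression, nearest neighbors, uniform convergence, elementary proof.

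## 1. Introduction

Suppose that we observe

$$Y_i=g(x_i)+e_i,\qquad 1\le i\le n, \tag{1}$$

at nonrandom points $x_i\in[0,1]$. The function $g$ is continuous and unknown, and the errors are independent and identically distributed (iid) with median $0$. Since the errors may have no mean, it is natural to estimate $g(x)$ by the median of the observations made near $x$.

Local medians attain optimal rates for random designs (Truong, 1989). Their cross-validation has been studied by Zheng and Yang (1998), and their behavior at jumps by Arias-Castro and Donoho (2009). For model (1), under the assumptions recalled in Section 2, the main theorem of Yang (1998, Theorem 2.1) says that the median of $h\sim n^{2/3}$ nearest neighbors has uniform error $o(n^{-1/3}\sqrt{\log n}\,\beta_n)$ almost surely, where $\beta_n\to\infty$ arbitrarily slowly. Yang's proof, the only one known to us, splits off the median of the errors, discretizes the supremum in two stages, passes to a centered sum of indicators, and applies the inequality of Hoeffding (1963).

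This note replaces those steps by one count, and keeps the final appeal to the Borel–Cantelli lemma. If the estimate is too large somewhere, then at least half of the errors in some neighbor set are large. There are at most $n^2 2^h$ ways for this to happen, and we add up their probabilities. No concentration inequality is quoted, and the factor $\beta_n$ disappears. The count also covers some neighbor sets that the original discretization misses (Remark 1).

Both ingredients have precedents, although they are proved here in full. Jiang (2019, Lemma 3) counts neighbor sets by means of perpendicular bisectors, and combines this with Hoeffding's inequality to treat nearest neighbor averages under sub-Gaussian noise. Our estimate for a sign pattern is the classical Bhattacharyya bound of coding theory (Viterbi and Omura, 1979, Chapter 2). Bounds of this kind are also familiar for medians of independent estimates (Niemiro and Pokarowski, 2009; Ben-Hamou and Guyader, 2023, Lemma 3).

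Section 2 states the results, numbered as in Yang (1998), and Section 3 proves them.

## 2. Assumptions and Main Results

Let $h=h_n\in\{1,\dots,n\}$. Rank the indices $1,\dots,n$ by the distances $|x-x_i|$, giving ties to the earlier index, and let the *neighbor set* $N(x)$ consist of the first $h$. Any other fixed order for ties would do. The design points may coincide and may depend on $n$. The estimator of $g$ is

$$\tilde g_{n,h}(x)=\operatorname{median}\,(Y_i: i\in N(x)), \tag{2}$$

where the two central values are averaged for even $h$. Given a step $s=s_n\in(0,1)$, the estimator of $g'$ is

$$D\tilde g_{n,h}(x)=\frac{\tilde g_{n,h}(x+s)-\tilde g_{n,h}(x)}{s},\qquad 0\le x\le 1-s. \tag{3}$$

The hypotheses are those of Yang (1998), with the size of $h$ specified in the theorems.

**Assumption 1.** The errors are iid, $P\{e_1\le 0\}=\frac12$, and $e_1$ has a density $f$ with $f\ge c_1$ on $[-\delta,\delta]$, for some $c_1,\delta>0$.

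**Assumption 2.** (i) The function $g$ is Lipschitz on $[0,1]$ with constant $L$. (ii) The function $g$ is continuous on $[0,1]$, and $|g''|\le M$ on $(0,1)$.

**Assumption 3.** There is a constant $c_2$ such that $|x-x_i|\le c_2h/n$ for all $x\in[0,1]$ and $i\in N(x)$.

Write

$$\Delta_n=\sup_{0\le x\le1}|\tilde g_{n,h}(x)-g(x)|,\qquad r_n=n^{-1/3}\sqrt{\log n},\qquad \alpha_n=r_n\beta_n,$$

where $\beta_n$ is any positive sequence tending to infinity. The supremum $\Delta_n$ is measurable, being a continuous function of the errors. The symbol $\asymp$ means that the ratio of the two sides stays between two positive constants.

**Theorem 2.1.** *Under Assumptions* 1, 2(i) *and* 3,

$$P\Big\{\Delta_n>Lc_2\frac hn+t\Big\}\le 2n^2\exp(-2c_1^2ht^2),\qquad 0<t\le\delta. \tag{4}$$

*If also $h\asymp n^{2/3}$, then $\Delta_n=O(r_n)$ a.s., and in particular*

$$\alpha_n^{-1}\Delta_n\to0\quad a.s.$$

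**Theorem 2.2.** *Let Assumptions* 1, 2(i) *and* 3 *hold, with $h\to\infty$. If $E|e_1|^\gamma<\infty$ for some $\gamma>0$, then*

$$\sup_{0\le x\le1}E(\tilde g_{n,h}(x)-g(x))^2=O\Big(\Big(\frac hn\Big)^2+\frac1h\Big),$$

*which is $O(n^{-2/3})$ when $h\asymp n^{2/3}$. If there is no such $\gamma$, the mean square error is infinite for every $n$ and $x$.*

**Theorem 2.3.** *Under Assumptions* 1, 2(ii) *and* 3, *with $h\asymp n^{2/3}$,*

$$\sup_{0\le x\le1-s}|D\tilde g_{n,h}(x)-g'(x)|=O\Big(\frac{r_n}{s}+s\Big)\quad a.s.$$

*The bound is $O(\sqrt{\alpha_n})$ for $s\asymp\sqrt{\alpha_n}$, and $O(\sqrt{r_n})$ for $s\asymp\sqrt{r_n}$.*

**Remark 1.** The inequalities preceding (7) in Yang (1998) bound the median of the neighboring errors at an arbitrary $x$ by its values at the design points. This step can fail. Take the design $(0,\,0.1,\,0.9,\,1)$, $h=2$, and errors $(-1,1,1,-1)$. The median is $0$ at every design point but $1$ at $x=\frac12$. Counting with midpoints, as below, repairs the step with the same factor $n^2$.

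**Remark 2.** Theorem 2.2 of Yang (1998) is stated without a moment condition, and is false in that generality. The density

$$f(u)=\frac{1}{2(1+|u|)\,(1+\log(1+|u|))^2}$$

satisfies Assumption 1 and has no finite absolute moment of positive order. Tail conditions of this kind are classical for moments of order statistics (Bickel, 1967). Theorems 2.1 and 2.3 need none.

## 3. Proofs

*Proof of Theorem 2.1.* The comparison of $|x-x_i|$ with $|x-x_j|$, ties included, depends on $x$ only through the sign of $x-(x_i+x_j)/2$. These midpoints divide the line into at most $2\binom n2+1\le n^2$ points and open intervals, and $N(x)$ is constant on each. So there are at most $n^2$ neighbor sets.

Put $b=Lc_2h/n$, and call an index $i$ *high* if $e_i>t$. By Assumption 1, the indices are high independently, each with probability $p\le\frac12-c_1t$.

Suppose that $\tilde g_{n,h}(x)>g(x)+b+t$ for some $x$. Then $Y_i>g(x)+b+t$ for at least half of the indices in $N(x)$, whether $h$ is odd or even. These indices are high, because $|g(x_i)-g(x)|\le b$ on $N(x)$ by Assumptions 2(i) and 3.

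A given neighbor set has $2^h$ possible patterns of high indices. Since $p\le1-p$, a pattern with $k\ge h/2$ high indices has probability

$$p^k(1-p)^{h-k}\le[p(1-p)]^{h/2}. \tag{5}$$

Add over the neighbor sets and these patterns. As $4p(1-p)=1-(1-2p)^2\le\exp(-4c_1^2t^2)$, we obtain

$$P\Big\{\sup_{0\le x\le1}\big(\tilde g_{n,h}(x)-g(x)\big)>b+t\Big\}\le n^2[4p(1-p)]^{h/2}\le n^2\exp(-2c_1^2ht^2).$$

The same bound for the observations $-Y_i$ gives (4).

Now let $h\asymp n^{2/3}$ and take $t=c_1^{-1}\sqrt{2(\log n)/h}$, which is at most $\delta$ for large $n$. The right side of (4) is then $2n^{-2}$. By the Borel–Cantelli lemma, almost surely $\Delta_n\le b+t$ for all large $n$, and $b+t=O(r_n)$. ■

*Proof of Theorem 2.2.* Keep $b=Lc_2h/n$, fix $x$, and put

$$Z=(\tilde g_{n,h}(x)-g(x)-b)_+,\qquad p(t)=P\{e_1>t\},\qquad \rho(t)=4p(t)(1-p(t)).$$

Inequality (5) needs only $p(t)\le\frac12$, which holds for every $t>0$. The count above, applied to the single set $N(x)$, therefore gives

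$$P\{Z>t\}\le\rho(t)^{h/2},\qquad t>0.$$

The function $\rho$ is nonincreasing on $(0,\infty)$, and $\rho(t)\le\exp(-4c_1^2t^2)$ on $(0,\delta]$. If $E|e_1|^\gamma<\infty$, Markov's inequality also gives $\rho(t)\le4t^{-\gamma}E|e_1|^\gamma$. Thus, for $h>6/\gamma$,

$$
\begin{aligned}
EZ^2&=\int_0^\infty 2t\,P\{Z>t\}\,dt\\
&\le\int_0^\delta 2t\exp(-2c_1^2ht^2)\,dt+\rho(\delta)^{h/2-3/\gamma}\int_\delta^\infty 2t\,\rho(t)^{3/\gamma}\,dt.
\end{aligned}
$$

In the last line, the first integral is at most $1/(2c_1^2h)$. The second is a finite constant, since its integrand is $O(t^{-2})$. As $\rho(\delta)<1$, it follows that $EZ^2=O(1/h)$ uniformly in $x$. The same holds for $Z'=(g(x)-\tilde g_{n,h}(x)-b)_+$. The first assertion now follows from $|\tilde g_{n,h}(x)-g(x)|\le b+Z+Z'$.

Conversely, suppose that $V=E(\tilde g_{n,h}(x)-g(x))^2$ is finite for some $n$ and $x$, and let $t>b$. If $e_i>t$ for all $i\in N(x)$, then $\tilde g_{n,h}(x)-g(x)>t-b$. Hence

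$$p(t)^h\le\frac{V}{(t-b)^2}.$$

The left tail obeys the same bound. So $P\{|e_1|>t\}=O(t^{-2/h})$ as $t\to\infty$, and $E|e_1|^{1/h}<\infty$. ■

*Proof of Theorem 2.3.* By Assumption 2(ii), $g'$ is Lipschitz on $(0,1)$. It therefore extends continuously to $[0,1]$, where its endpoint values are the one-sided derivatives. In particular $g'$ is bounded, so $g$ is Lipschitz and Theorem 2.1 applies. For $0\le x\le1-s$, (3) and Taylor's formula give

$$|D\tilde g_{n,h}(x)-g'(x)|\le\frac{2\Delta_n}{s}+\Big|\frac{g(x+s)-g(x)}{s}-g'(x)\Big|\le\frac{2\Delta_n}{s}+\frac{Ms}{2}.$$

Since $\Delta_n=O(r_n)$ a.s. and $r_n=o(\alpha_n)$, all the stated bounds follow. ■
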